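# Root-N Confounded Off-Policy Evaluation from a Single Instrument, without the Markov Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu et al. (2023) showed that an instrumental variable (IV) identifies the discounted value of a target policy when the system is Markov and the hidden confounders have no memory. We remove both conditions. We keep one consequence of their model: the effect of an action on each later reward depends only on the state in which the action is taken. The value remains identified. Under overlap, a single instrument at time zero yields a doubly robust, root-$N$ asymptotically normal estimator for every discount factor. No completeness, invertibility or mixing condition is needed, because the estimator integrates over complex discount factors. We also determine the cost of dropping the Markov assumption on finite state spaces. We find the exact minimax exponent under weak instruments, and a finite-sample confidence interval that attains it. The sample complexity in the effective horizon $H$ is $\exp(H^{1/2+o(1)})$.

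*Keywords: Instrumental Variables, Off-Policy Evaluation, Non-Markov Processes, Double Robustness, Weak Instruments.*

## 1 Introduction

Off-policy evaluation (OPE) uses logged trajectories to assess a policy before it is deployed. When the logged actions respond to unrecorded variables, standard estimators are biased, and an IV is a natural remedy.

Xu et al. (2023) developed this remedy for Markov decision processes with unmeasured confounders (MDPUCs). Their Theorem 1 identifies the policy value. Their Theorem 3 gives a doubly robust and efficient estimator, provided that the action model $p_a$ is correct. Both theorems need the confounder to be drawn afresh at each step, given the observed state. In their advertising application, the confounder is the bidding of competitors, which may drift over time and react to earlier bids. An advertisement may also have delayed effects that the state does not record.

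This paper allows for such memory, and makes three contributions.

**Firstly**, we identify the value under assumptions strictly weaker than those of their Theorem 1. The hidden process can have arbitrary dimension and memory, the behavior policy can depend on the whole past, and the instrument need not be available at every step.

**Secondly**, we construct a doubly robust, root-$N$ asymptotically normal estimator in this larger model, with no standing requirement on $p_a$. The obstacle is that the identifying recursion amplifies errors exponentially, and its discounted version can be singular. We show that the singularities are isolated in the complex plane, and integrate around them. To our knowledge, this is the first root-$N$ result for IV-based OPE that holds at every discount factor without a Markov or completeness assumption.

**Finally**, we prove minimax upper and lower bounds. They determine the exact exponent under weak instruments. They also place the sample complexity between $\exp(c\sqrt H)$ and $\exp(C\sqrt H\log H)$, where $H=1/(1-\gamma)$.

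Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat identification and estimation. Section 6 covers weak instruments and long horizons. All proofs are in the Supplementary Material.

## 2 Related Works

### 2.1 Off-policy Evaluation

Marginal importance sampling (Liu et al., 2018) and double reinforcement learning (Kallus and Uehara, 2022) use the Markov property to avoid products of importance ratios. Linear estimators require an invertibility condition at the discount factor of interest (Perdomo et al., 2023).

### 2.2 Unmeasured Confounding

The closest work is Xu et al. (2023), which builds on the no-interaction condition of Wang and Tchetgen Tchetgen (2018). Fu et al. (2022), Liao et al. (2024) and Liao, Ren and Yang (2026) also use instruments under Markov assumptions. Michael et al. (2024) and Chen, Zhang and Cui (2025) allow hidden memory over a fixed horizon by restricting compliance. Their weights are products over time, with second moments that can grow exponentially.

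Our identifying equations are those of a structural nested mean model with an instrument. This idea is due to Robins (1994, 2004); see also Vansteelandt and Joffe (2014) and Lewis and Syrgkanis (2021). The underlying telescoping identity is a form of the performance difference lemma (Kakade and Langford, 2002). McKay and Wolf (2023) use a similar convolution to construct policy counterfactuals in linear models. What we add is the infinite-horizon theory in Theorems 2–5.

### 2.3 POMDPs and Inverse Problems

Methods for confounded partially observable MDPs (POMDPs) use rank or bridge conditions (Tennenholtz et al., 2020; Shi et al., 2022). Theorem 4 of Xu et al. (2023), which follows Uehara et al. (2023), is of this type. It comes without a rate, and they leave doubly robust estimation in that setting open. Its assumptions and ours are not nested. Even without confounding, hidden states can rule out root-$N$ estimation (Hu and Wager, 2023).

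Bounding the modulus of an inverse problem through bounded analytic functions is an idea we take from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Our Lemma 2 is a matrix variant of the classical two-constants theorem, and the extremal functions are outer functions (Garnett, 2007).

## 3 Preliminaries

At time $t$, let $S_t$ be the observed state, $U_t$ the hidden variable, $Z_t\in\{0,1\}$ the instrument, $A_t\in\{0,1\}$ the action and $R_t\in[-1,1]$ the reward. All spaces are standard Borel. The complete history is
$$X_t=(S_0,U_0,Z_0,A_0,R_0,\dots,S_t,U_t).$$
Each step consists of three draws: $Z_t$ given $X_t$, then $A_t$ given $(X_t,Z_t)$, then $(R_t,S_{t+1},U_{t+1})$ given $(X_t,Z_t,A_t)$. We observe $N$ independent copies of $(S_t,Z_t,A_t,R_t)_{0\le t<T}$.

The target policy replaces the second draw by a Bernoulli variable with mean $\pi(S_t)$. Let $\nu$ be the law of $S_0$. For $0<\gamma<1$, define
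$$V_k(s)=\mathbb E^\pi(R_k\mid S_0=s),\qquad V^\pi=\sum_{k\ge0}\gamma^kV_k,\qquad \eta^\pi=\int V^\pi d\nu .$$
Since $\pi$ denotes the policy, we write $\varpi=3.14\ldots$ for the circle constant.

For an MDPUC, Theorem 1 of Xu et al. (2023) states that
$$V^\pi(s_0)=\sum_{t\ge0}\gamma^t\sum_{(z_j,a_j,r_j,s_{j+1})_{j\le t}}r_t\prod_{j=0}^tp(a_j,r_j,s_{j+1}\mid z_j,s_j)\,c(z_j\mid s_j).\tag{1}$$
Here $c$ solves $\sum_zc(z|s)=1$ and $\sum_zc(z|s)\,\mathbb E(A_t\mid Z_t=z,S_t=s)=\pi(s)$. Memory in the confounder breaks this formula.

**Example 1.** Let $W$ be a hidden fair coin, and let the $Z_t$ be independent fair coins. Set $\mathbb P(S_0=1\mid W)=1/4+W/2$, $\mathbb P(A_t=1\mid X_t,Z_t)=(Z_t+W)/2$, $S_{t+1}=A_t$ and $R_t=W$. Every policy has value $H/2$. However, $\mathbb E(W\mid S_t=1)=3/4$, so for $\pi\equiv1$ formula (1) returns $H/2+\gamma H/4$.

## 4 Identification

Let $q_{t,k}(X_t,z,a)$ be the mean of $R_{t+k}$ when we start from $X_t$, set $Z_t=z$ and $A_t=a$, and follow $\pi$ afterwards.

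**Assumption 1. (IV Assumptions)** For all $t,k\ge0$:

(a) Independence: $\mathbb P(Z_t=1\mid X_t)=e_t(S_t)$ for some function $e_t$.

(b) Exclusion in the mean: $q_{t,k}(X_t,z,a)=q_{t,k}(X_t,a)$ does not depend on $z$.

(c) No additive interaction: $q_{t,k}(X_t,1)-q_{t,k}(X_t,0)=\Delta_k(S_t)$ for some function $\Delta_k$.

We may take $|\Delta_k|\le2$. At a time with no instrument we set $Z_t\equiv0$, so that (a) and (b) are vacuous. Part (c) restricts only the effects of actions. The level of $q_{t,k}$ can depend on the history in any way.

**Assumption 2. (Relevance)** The law of each $S_t$ is absolutely continuous with respect to
$$\mu=\sum_{u\ge0}2^{-u}\,\mathbb P\{S_u\in\cdot\,,\ \operatorname{Cov}(Z_u,A_u\mid S_u)\ne0\}.$$

Thus each visited state must be instrumented at some time. The next proposition gives primitive conditions for Assumption 1.

**Proposition 1.** *Let $U_t=(U_t',W)$. Here $W$ is any hidden random element drawn jointly with $S_0$, such as the whole path of a time series. Given $W$ and the past, $U'_t$ is drawn from a law $p(\cdot\mid S_t)$. Suppose that*
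$$\begin{aligned}
\mathbb P(S_{t+1}\in\cdot\mid X_t,Z_t,A_t)&=F(\cdot\mid S_t,U_t')+A_tD(\cdot\mid S_t)+G_t(\cdot\mid W),\\
\mathbb E(R_t\mid X_t,Z_t,A_t)&=r^{(1)}(S_t,U_t')+\sum_{j=0}^tr_j^{(2)}(S_{t-j},A_{t-j})+r_t^{(3)}(W),
\end{aligned}$$
*for signed kernels of bounded total variation and bounded functions. Then Assumption 1(b)–(c) holds for every $\pi$.*

The MDPUC of Xu et al. is the case $G_t=0$, $r^{(3)}_t=0$ and $r^{(2)}_j=0$ for $j\ge1$. They state their Assumption 1(g) for the mean of the next state, but Step 2 of their proof applies it to the distribution, and we read it that way. Their model also satisfies Assumption 1(a), and it satisfies Assumption 2 whenever $c$ is well defined.

Our assumptions therefore follow from theirs. Example 1 satisfies ours, so the converse fails. The terms in $W$ resemble the additive latent factors of Bian et al. (2025).

Write $\tilde A_t=A_t-\pi(S_t)$ and $\tilde Z_t=Z_t-e_t(S_t)$. For a sequence of functions $h=(h_k)_{k\ge0}$, let
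$$Y_{t,k}(h)=R_{t+k}-\sum_{j=0}^k\tilde A_{t+j}\,h_{k-j}(S_{t+j}).$$

**Theorem 1. (Identifiability)** *Under Assumption 1, for all $t,k\ge0$, almost surely*
$$\operatorname{Cov}(Z_t,A_t\mid S_t)\,\Delta_k(S_t)=\operatorname{Cov}\Big(Z_t,\ R_{t+k}-\sum_{j=1}^k\tilde A_{t+j}\Delta_{k-j}(S_{t+j})\ \Big|\ S_t\Big),\tag{2}$$
$$V_k(S_0)=\mathbb E\{Y_{0,k}(\Delta)\mid S_0\}=\mathbb E\{Y_{0,k}(\Delta)\mid S_0,Z_0\}.\tag{3}$$
*If Assumption 2 also holds, the law of the observed process determines $\eta^\pi$, and it determines $V^\pi$ up to a $\nu$-null set.*

**Remark 1.** Solving (2) lag by lag involves one division by the first-stage covariance at each lag. The error at lag $k$ can then grow faster than $\gamma^{-k}$. Theorem 1 alone therefore does not give a root-$N$ estimator.

## 5 Estimation

This section uses only the first instrument $Z_0$.

**Assumption 3. (Overlap)** There is a constant $C_0\ge1$ such that $|\operatorname{Cov}(Z_0,A_0\mid S_0)|\ge1/C_0$. For each $t\ge1$, the law of $S_t$ given $S_0$ has a density at most $C_0$ with respect to $\nu$.

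We work in complex $L_2(\nu)$ with norm $\|\cdot\|$. Transposes refer to the bilinear pairing $\langle f,g\rangle=\int fg\,d\nu$.

### 5.1 Direct Method

Define
$$M_jh(s)=\mathbb E\{\tilde Z_0\tilde A_jh(S_j)\mid S_0=s\},\qquad \tau_j(s)=\mathbb E(\tilde Z_0R_j\mid S_0=s).$$
Let $\ell_j$ be the $\nu$-density of the signed measure $\mathbb E[\tilde A_j1\{S_j\in\cdot\}]$, and let $\ell=\sum_j\gamma^j\ell_j$.

For a complex discount factor $x$ with $|x|<1$, put $M(x)=\sum_jx^jM_j$. Define $\tau(x)$ and $\Delta(x)$ in the same way. Then (2) and (3) give
$$M(x)\Delta(x)=\tau(x),\qquad \eta^\pi=\sum_k\gamma^k\mathbb ER_k-\langle\ell,\Delta(\gamma)\rangle .$$
It is tempting to invert $M(\gamma)$, but the inverse need not exist.

**Example 2.** Take a single state and fair instruments. Let $\mathbb P(A_t=1\mid X_t,Z_t)=(1+\gamma\tilde Z_t-\tilde Z_{t-1})/2$, with $\tilde Z_{-1}=0$. An encouragement today is offset tomorrow. Then $M(x)=(\gamma-x)/8$, so $M(\gamma)=0$.

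Call a radius $r\in(\gamma,1)$ *regular* if $M(x)$ is invertible whenever $|x|=r$. For such a radius, Cauchy's formula gives
$$\Delta_k=\frac1{2\varpi\mathrm i}\oint_{|x|=r}x^{-k-1}M(x)^{-1}\tau(x)\,dx.\tag{4}$$
Singular points of $M$ inside the circle do not matter, because $\Delta(x)$ is analytic on the whole disc.

### 5.2 Importance Sampling Weights

For a regular radius $\rho$, define
$$\lambda_k=\frac1{2\varpi\mathrm i}\oint_{|x|=\rho}\frac{x^k}{x-\gamma}\,\{M(x)^\top\}^{-1}\ell\;dx.\tag{5}$$

**Theorem 2. (Weights without the Curse of Horizon)** *Suppose Assumptions 1 and 3 hold.*

*(a) Each compact subinterval of $(\gamma,1)$ contains only finitely many radii that are not regular.*

*(b) For regular $\rho$, the functions $\lambda_k$ are real and $\sup_k\rho^{-k}\|\lambda_k\|_\infty<\infty$. For every uniformly bounded sequence $h$,*
$$\eta^\pi=\sum_{k\ge0}\mathbb E\big[\{\gamma^k-\lambda_k(S_0)\tilde Z_0\}\,Y_{0,k}(h)\big].\tag{6}$$

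**Remark 2.** With $h=0$, formula (6) expresses the value as a weighted sum of observed rewards. The weights decay geometrically and involve no product over time. In Example 2 they are $\lambda_k=-8\ell k\gamma^{k-1}$.

### 5.3 Doubly Robust Estimator

Fix a regular radius $\rho$. We use two-fold cross-fitting (Chernozhukov et al., 2018). For each trajectory, compute
$$\widehat\psi=\sum_{k<T}\Big[\gamma^kY_{0,k}(\widehat\Delta)-\widehat\lambda_k(S_0)\{Z_0-\widehat e(S_0)\}\{Y_{0,k}(\widehat\Delta)-\widehat V_k(S_0)\}\Big],$$
with nuisance functions fitted on the other half of the trajectories. Let $\widehat\eta_{\rm DR}$ be the average of these $N$ scores. Let $\psi$ be the same expression with the true functions and $T=\infty$. Define
$$\epsilon_1=\sum_{k<T}\rho^k\big(\|\widehat\Delta_k-\Delta_k\|+\|\widehat V_k-V_k\|\big),\qquad
\epsilon_2=\|\widehat e-e_0\|+\max_{k<T}\rho^{-k}\|\widehat\lambda_k-\lambda_k\|,$$
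taking the larger value over the two folds.

**Theorem 3. (Double Robustness and Normality)** *Suppose Assumptions 1 and 3 hold, and let $N,T\to\infty$. Suppose that $\widehat e$, $\widehat\Delta_k$, $\widehat V_k$ and $\rho^{-k}\widehat\lambda_k$ are bounded by a common constant with probability tending to one.*

*(a) We have $\widehat\eta_{\rm DR}-\eta^\pi=O_p(N^{-1/2}+\epsilon_1\epsilon_2+T\rho^T)$. In particular, $\widehat\eta_{\rm DR}$ is consistent if either $\epsilon_1$ or $\epsilon_2$ is $o_p(1)$.*

*(b) If both are $o_p(1)$ and $\epsilon_1\epsilon_2+T\rho^T=o_p(N^{-1/2})$, then*
$$\sqrt N(\widehat\eta_{\rm DR}-\eta^\pi)\xrightarrow{d}\mathcal N(0,\operatorname{Var}\psi),$$
*and the sample variance of the scores is consistent for $\operatorname{Var}\psi$.*

**Remark 3.** The pairs $(\Delta,V)$ and $(\lambda,e_0)$ take the places of the models $\mathcal M_1$ and $\mathcal M_2$ of Xu et al. No third model has to be correct in both cases.

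**Remark 4.** Xu et al. allow fixed $T$, whereas (b) needs $T$ of order at least $\log N$. Some growth of $T$ is unavoidable, since our model does not restrict the level of rewards after time $T$. We do not claim that $\operatorname{Var}\psi$ is an efficiency bound. When their model is known to hold, their efficient estimator remains preferable.

### 5.4 Estimation Details

The nuisance functions inherit the rates of ordinary regressions. Define $M_j^\circ$ and $\tau_j^\circ$ like $M_j$ and $\tau_j$, but without the factor $\tilde Z_0$. By (3),
$$V_k=\tau_k^\circ-\sum_{j\le k}M_j^\circ\Delta_{k-j}.\tag{7}$$
Estimate $M_j,M_j^\top,M_j^\circ,\tau_j,\tau_j^\circ,\ell_j$ for $j<T$, and set the estimates to zero for $j\ge T$. Let $\mathrm{err}_j$ be the sum of the six errors, in operator norm or $L_2$ norm.

Choose regular radii $\rho<r$ and plug the estimates into (4), (5) and (7). Clip $\widehat\Delta_k$ to $[-2,2]$ and $\widehat V_k$ to $[-1,1]$. Clipping $\rho^{-k}\widehat\lambda_k$ at any level above its true bound is also harmless.

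**Proposition 2.** *Suppose Assumptions 1 and 3 hold. If $\epsilon_0:=\|\widehat e-e_0\|+\sum_{j\ge0}r^j\mathrm{err}_j$ is $o_p(1)$, then $\epsilon_1+\epsilon_2=O_p(\epsilon_0)$.*

**Remark 5.** The usual rate $\epsilon_0=o_p(N^{-1/4})$ therefore meets the nuisance conditions of Theorem 3(b). By Theorem 2(a), radii drawn from a continuous distribution are regular with probability one.

On a finite state space, sample means give $\epsilon_0=O_p(N^{-1/2}+r^T)$, and boundedness is automatic. Asymptotic normality then holds under Assumption 1 as soon as $\nu$ has full support, $Z_0$ is relevant in every state, and $T/\log N\to\infty$.

## 6 Extensions to Weak Instruments and Long Horizons

Theorem 3 concerns a fixed environment. We now give uniform guarantees, pooling instruments over time. Throughout this section the $e_t$ are known, as in a randomized campaign. We take $T=2K$ and put $n=NK$.

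### 6.1 A Finite-Sample Confidence Interval

Suppose $\Delta_k(s)=\phi(s)^\top\beta_k$, where $\phi(s)\in\mathbb R^d$ is known, $\|\phi(s)\|_1\le1$, and $\|\beta_k\|_\infty\le B$ for a known $B\ge2$. With $d$ states, indicator features and $B=2$, this is no restriction.

Let $\mathbb P_n$ denote the average over all trajectories and all times $t<K$. For $k<K$, set
$$\bar\tau_k=\mathbb P_n\,\tilde Z_t\phi(S_t)R_{t+k},\qquad \bar M_k=\mathbb P_n\,\tilde Z_t\tilde A_{t+k}\phi(S_t)\phi(S_{t+k})^\top .$$
Fix $\alpha\in(0,1)$ and let $L=\log(8d/\alpha)$. In the manner of Anderson and Rubin (1949), let $\mathcal B$ be the set of $b=(b_0,\dots,b_{K-1})\in[-B,B]^{dK}$ such that
$$\Big\|\bar\tau_k-\sum_{j\le k}\bar M_jb_{k-j}\Big\|_\infty\le(k+1)(k+2)\sqrt{2L/n}\quad\text{for all }k<K.\tag{8}$$
Define
$$\widehat\eta(b)=\frac1N\sum_{i=1}^N\sum_{t<K}\gamma^t\Big\{R_{i,t}-\tilde A_{i,t}\,\phi(S_{i,t})^\top\sum_{k<K}\gamma^kb_k\Big\},\qquad u_N=3H^2\sqrt{2L/N}+5H^2\gamma^K.$$
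The interval is
$$\mathcal I=\Big[\min_{b\in\mathcal B}\widehat\eta(b)-u_N,\ \max_{b\in\mathcal B}\widehat\eta(b)+u_N\Big],$$
and it is empty if $\mathcal B$ is empty. Two linear programs compute it. Its length is governed by the function
$$\Theta(\gamma,w)=\frac2\varpi\arctan\Big(\frac{1-\gamma}{1+\gamma}\cot\frac{\varpi w}2\Big),\qquad 0<w<1.$$

**Theorem 4. (Finite-Sample Inference)** *Suppose Assumption 1 and the linear model above hold.*

*(a) For all $N$ and $K$, and any instrument strength, $\mathbb P(\eta^\pi\in\mathcal I)\ge1-\alpha$.*

*(b) Let $r\in(\gamma,1)$ and $\varepsilon,w\in(0,1)$ satisfy*
$$\varepsilon\ge\frac{\sqrt{2L/n}}{1-r}+Kr^K,\qquad (1-r)^d\,|\det\bar M_0|\ge\varepsilon^w.$$
*Then the length of $\mathcal I$ is at most*
$$2u_N+\frac{2B\sqrt d\,H}{1-r}\,\varepsilon^{\Theta(\gamma/r,\,w)}.$$

The numbers $r$, $\varepsilon$ and $w$ enter only the analysis. The interval does not depend on them.

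### 6.2 Minimax Optimality

Fix any target policy on the states $\{1,\dots,d\}$, and let $0<\delta\le1/(800d^2)$. Let $\mathcal P_{d,\delta}$ be the class of environments that satisfy Assumption 1 with $e_t\equiv1/2$ and
$$\mathbb E\big[\tilde Z_tA_t1\{S_t=s\}\mid\text{observations before time }t\big]\ge\delta\quad\text{for all }s,t.$$
The minimax error $\mathfrak R$ is the infimum of all $u$ for which some estimator satisfies $\mathbb P(|\widehat\eta-\eta^\pi|>u)\le1/4$ throughout $\mathcal P_{d,\delta}$.

**Theorem 5. (Minimax Rates)** *In (a) and (b), fix $\gamma$ and $d$, and let $N\to\infty$ and $T/\log N\to\infty$.*

*(a) If $\delta$ is fixed, then $\mathfrak R\asymp N^{-1/2}$.*

*(b) Let $\delta=(NT)^{-\kappa}$. If $0<\kappa<1/(2d)$, then*
$$\mathfrak R\asymp N^{-1/2}+(NT)^{-\Theta(\gamma,\,2d\kappa)/2+o(1)}.$$
*If $\kappa\ge1/(2d)$, then $\mathfrak R$ is bounded away from zero.*

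*(c) There are constants $c,C>0$, depending only on $d$ and $\delta$, such that for all $H\ge2$:*

- *if $NT\le4^{\lfloor\sqrt H\rfloor}$, then $\mathfrak R\ge cH$;*
- *if $N\ge\exp(C\sqrt H\log H)$ and $T\ge8H\log N$, then $\mathfrak R\le1/H$.*

*The midpoint of $\mathcal I$ with $\alpha=1/8$ attains all these upper bounds.*

**Remark 6.** The influence function of Xu et al. grows like $1/\delta$, which corresponds to the exponent $1/2-\kappa$. For small $\kappa$, the exponent in (b) is
$$\frac12-d\,\frac{1+\gamma}{1-\gamma}\,\kappa+O(\kappa^3).$$
To first order, memory thus raises the cost of a weak instrument from $\delta^{-1}$ to $\delta^{-d(1+\gamma)/(1-\gamma)}$.

**Remark 7.** Since $|\eta^\pi|\le H$, the first statement in (c) says that no estimator improves on the trivial one by more than a constant factor. For $d=1$, the environments in our lower bounds satisfy the strict exclusion restriction: instruments affect nothing except through actions. For $d\ge2$, they use the fact that Assumption 1(b) imposes exclusion only in the mean.

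## 7 Future Work

We have shown that IV-based OPE needs neither a Markov state nor memoryless confounding, provided that the effects of actions depend only on the current state. Three questions remain open. One is the efficiency bound in this model. Another is whether the factor $\log H$ in Theorem 5(c) is necessary. The last is whether strict exclusion changes the exponent in Theorem 5(b) when $d\ge2$.

---

# SUPPLEMENTARY MATERIAL

## A Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** For bounded $h$, let $\mathcal Th(s)=\int Fh(s,u)\,p(du\mid s)+\pi(s)Dh(s)$. Start from $(X_t,z,a)$ and follow $\pi$. For $l\ge2$, the mean of $h(S_{t+l})$ equals the mean of $\mathcal Th(S_{t+l-1})$ plus $G_{t+l-1}h(W)$. By induction, for every $l\ge1$ this mean equals
$$a\,D\mathcal T^{l-1}h(S_t)+F\mathcal T^{l-1}h(S_t,U'_t)+\text{a function of }W.$$
It does not involve $z$, and its contrast in $a$ is $D\mathcal T^{l-1}h(S_t)$.

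Each term in the conditional mean of $R_{t+k}$ is of one of three kinds:

- a function of $X_t$;
- the term $r_k^{(2)}(S_t,a)$;
- a term with the same mean as $h(S_{t+l})$, where $1\le l\le k$ and $h$ does not depend on $t$.

Summing these terms gives (b) and (c). ∎

Let $v_{t,k}=\pi(S_t)q_{t,k}(X_t,1)+\{1-\pi(S_t)\}q_{t,k}(X_t,0)$ for $k\ge0$, and let $v_{t+1,-1}=R_t$. Put $\iota_{t,k}=v_{t+1,k-1}-q_{t,k}(X_t,A_t)$.

**Lemma 1.** *Under Assumption 1,*
$$Y_{t,k}(\Delta)=v_{t,k}+\sum_{j=0}^k\iota_{t+j,k-j}.$$
*Moreover, $\iota_{t,k}$ is a function of $X_{t+1}$. Given $(X_t,Z_t,A_t)$, it has mean zero and lies in an interval of length 2.*

*Proof.* The third draw of each step is the same under the behavior and target policies. The definition of $q$ and Assumption 1(b) therefore give $\mathbb E(v_{t+1,k-1}\mid X_t,Z_t,A_t)=q_{t,k}(X_t,A_t)$. Also $|v_{t+1,k-1}|\le1$. This proves the statements about $\iota$.

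Assumption 1(c) gives $q_{t,k}(X_t,A_t)=v_{t,k}+\tilde A_t\Delta_k(S_t)$. Hence
$$\iota_{t+j,k-j}=v_{t+j+1,k-j-1}-v_{t+j,k-j}-\tilde A_{t+j}\Delta_{k-j}(S_{t+j}),$$
and the sum over $j$ telescopes. ∎

**Proof of Theorem 1.**

**Step 1.** Lemma 1 gives $\mathbb E\{Y_{t,k}(\Delta)\mid X_t,Z_t\}=v_{t,k}$, which is a function of $X_t$. By Assumption 1(a), $Z_t$ is independent of $X_t$ given $S_t$. Thus $\operatorname{Cov}\{Z_t,Y_{t,k}(\Delta)\mid S_t\}=0$, which is (2). At $t=0$ we also have $\mathbb E(v_{0,k}\mid S_0,Z_0)=\mathbb E(v_{0,k}\mid S_0)=V_k(S_0)$, which gives (3).

**Step 2.** Take two environments with the same observed law and with effects $\Delta$ and $\Delta'$. They share the measure $\mu$. Suppose $\Delta_j=\Delta_j'$ $\mu$-almost everywhere for all $j<k$, which is vacuous for $k=0$.

By Assumption 2, the two right-hand sides of (2) agree almost surely for every $t$. Hence $\Delta_k(S_t)=\Delta'_k(S_t)$ almost surely on the event $\{\operatorname{Cov}(Z_t,A_t\mid S_t)\ne0\}$. This means that $\Delta_k=\Delta_k'$ $\mu$-almost everywhere.

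By induction and Assumption 2, $\Delta_k(S_t)=\Delta'_k(S_t)$ almost surely for all $k$ and $t$. Equation (3) then shows that the two environments have the same $V_k$. ∎

## B Proof of Theorem 2

We use the analytic Fredholm theorem (Reed and Simon, 1980, Theorem VI.14). Let $f$ be an analytic function from a connected open set $\Omega\subset\mathbb C$ to the compact operators on a Hilbert space. If $I+f(x)$ is invertible at one point, then it is invertible outside a set with no limit point in $\Omega$, and its inverse is analytic there.

**Step 1: Regular radii.** The operator $M_0$ is multiplication by $\operatorname{Cov}(Z_0,A_0\mid S_0=s)$, so it is invertible. For $j\ge1$, Assumption 3 and $|\tilde Z_0\tilde A_j|\le1$ show that $M_j$ is an integral operator whose kernel with respect to $\nu$ is bounded by $C_0$. Its Hilbert–Schmidt norm is thus at most $C_0$.

Therefore $f(x)=M_0^{-1}\sum_{j\ge1}x^jM_j$ is analytic and compact on the unit disc, and $f(0)=0$. Since $M(x)=M_0\{I+f(x)\}$, part (a) follows.

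**Step 2: Size of the weights.** Let $y(x)=\{M(x)^\top\}^{-1}\ell$. It is continuous in $L_2(\nu)$ on the circle $|x|=\rho$, hence bounded there. We have $\|\ell\|_\infty\le C_0H$ and $M_0y=\ell-\sum_{j\ge1}x^jM_j^\top y$. It follows that
$$\|y(x)\|_\infty\le C_0^2\Big\{H+\frac{\|y(x)\|}{1-\rho}\Big\}.$$
Thus $\|\lambda_k\|_\infty\le\rho^{k+1}(\rho-\gamma)^{-1}\sup_{|x|=\rho}\|y(x)\|_\infty$. Each $\lambda_k$ is real because $y(\bar x)=\overline{y(x)}$.

**Step 3: Balance.** Let $\Gamma_k(h)=\sum_{j\le k}\tilde A_jh_{k-j}(S_j)$, so that $Y_{0,k}(h)=R_k-\Gamma_k(h)$. Let $h(x)=\sum_kx^kh_k$. Then
$$\sum_kx^k\,\mathbb E\{\tilde Z_0\Gamma_k(h)\mid S_0=\cdot\}=M(x)h(x),$$
and the series converges uniformly on $|x|=\rho$. By (5) and Cauchy's formula,
$$\begin{aligned}
\sum_k\mathbb E\{\lambda_k(S_0)\tilde Z_0\Gamma_k(h)\}
&=\frac1{2\varpi\mathrm i}\oint\frac{\langle y(x),M(x)h(x)\rangle}{x-\gamma}\,dx
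=\frac1{2\varpi\mathrm i}\oint\frac{\langle\ell,h(x)\rangle}{x-\gamma}\,dx\\
&=\langle\ell,h(\gamma)\rangle=\sum_k\gamma^k\,\mathbb E\,\Gamma_k(h).
\end{aligned}\tag{9}$$
So the right-hand side of (6) does not depend on $h$. At $h=\Delta$ it equals $\eta^\pi$, by (3) and $\mathbb E(\tilde Z_0\mid S_0)=0$. ∎

## C Proofs of Theorem 3 and Proposition 2

### C.1 Consistency

Condition on a training fold on which the boundedness condition holds. Below, $C$ denotes constants that do not depend on $N$ or $T$, and $\|\cdot\|_2$ is the $L_2$ norm over a new trajectory.

Put $\widehat\Delta_k=\Delta_k$ for $k\ge T$. Write $\widehat Z=Z_0-\widehat e(S_0)$, $\Gamma_k=\Gamma_k(\Delta-\widehat\Delta)$ and $Y_k^\circ=Y_{0,k}(\Delta)-V_k(S_0)$. Then
$$\widehat\psi=\sum_{k<T}\Big[\gamma^kY_{0,k}(\Delta)-\widehat\lambda_k\widehat ZY_k^\circ+(\gamma^k-\widehat\lambda_k\widehat Z)\Gamma_k-\widehat\lambda_k\widehat Z(V_k-\widehat V_k)\Big].\tag{10}$$
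Both $|Y_k^\circ|$ and $|\Gamma_k|$ are at most $C(k+1)$, so $|\widehat\psi|\le C$. Assumption 3 gives $\|\Gamma_k\|_2\le\sqrt{C_0}\sum_{j\le k}\|\widehat\Delta_j-\Delta_j\|$. Consequently,
$$\sum_{k<T}\rho^k\|\Gamma_k\|_2\le C\epsilon_1,\qquad\|\widehat\lambda_k\widehat Z-\lambda_k\tilde Z_0\|_2\le C\rho^k\epsilon_2.\tag{11}$$

We take the expectations of the four sums in (10).

1. The first has mean $\eta^\pi+O(\gamma^T)$, by (3).
2. The second has mean zero, because $\mathbb E(Y_k^\circ\mid S_0,Z_0)=0$.
3. By (9), the third has mean $\sum_{k<T}\mathbb E\{(\lambda_k\tilde Z_0-\widehat\lambda_k\widehat Z)\Gamma_k\}+O(T\rho^T)$. By (11), this is $O(\epsilon_1\epsilon_2+T\rho^T)$.
4. The fourth has mean $-\sum_{k<T}\mathbb E\{\widehat\lambda_k(e_0-\widehat e)(V_k-\widehat V_k)\}=O(\epsilon_1\epsilon_2)$.

The conditional bias is therefore $O(\epsilon_1\epsilon_2+T\rho^T)$. The average over the evaluation fold has conditional variance $O(1/N)$. This proves (a).

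### C.2 Asymptotic Normality

Equations (10) and (11) give $\|\widehat\psi-\psi\|_2\le C(\epsilon_1+\epsilon_2+T\rho^T)=o_p(1)$. By the conditional Chebyshev inequality and the bias bound, the average of $\widehat\psi-\psi$ over each fold is $o_p(N^{-1/2})$.

The variable $\psi$ is bounded and has mean $\eta^\pi$, so the central limit theorem gives the stated limit. The sample average of $(\widehat\psi-\psi)^2$ is $o_p(1)$ by Markov's inequality, so the sample variance is consistent. ∎

### C.3 Proof of Proposition 2

On the circles $|x|=\rho$ and $|x|=r$, the estimates of $M(x)$, $M(x)^\top$, $\tau(x)$ and $\ell$ have errors at most $\epsilon_0$. The norm of $M(x)^{-1}$ is bounded on both circles. For small $\epsilon_0$, a Neumann series shows that the estimated inverses exist and have errors at most $C\epsilon_0$. Then (4) and (5) give
$$\|\widehat\Delta_k-\Delta_k\|\le C\epsilon_0r^{-k},\qquad\|\widehat\lambda_k-\lambda_k\|\le C\epsilon_0\rho^k.$$
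Clipping does not increase these errors. Since $\mathrm{err}_j\le\epsilon_0r^{-j}$, $\|M_j^\circ\|\le C_0$ and $\|\widehat\Delta_j\|\le2$, equation (7) gives $\|\widehat V_k-V_k\|\le C(k+1)\epsilon_0r^{-k}$. The claim follows because $\rho<r$. ∎

## D Proof of Theorem 4

In this section, unmarked norms are Euclidean or spectral.

**Lemma 2.** *Let $M(x)$ be a $d\times d$ matrix polynomial, let $f(x)$ be a vector polynomial, and let $\varepsilon,w,\gamma'\in(0,1)$. Suppose that $\|M\|\le1$, $\|f\|\le1$ and $\|Mf\|\le\varepsilon$ on the unit circle, and that $|\det M(0)|\ge\varepsilon^w$. Then $\|f(\gamma')\|\le\varepsilon^{\Theta(\gamma',w)}$.*

*Proof.* On the unit circle, all singular values of $M$ are at most 1. So $|\det M|$ is at most the smallest singular value, and $|\det M|\,\|f\|\le\varepsilon$. Define
$$u(\theta)=\min\Big\{1,\ \frac{\log|\det M(e^{\mathrm i\theta})|}{\log\varepsilon}\Big\}\in[0,1].$$
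Then $\log\|f(e^{\mathrm i\theta})\|\le\{1-u(\theta)\}\log\varepsilon$. Since $\log|\det M|$ is subharmonic, its mean over the circle is at least $w\log\varepsilon$. Hence the mean of $u$ is at most $w$.

Let $P(\theta)=(1-\gamma'^2)/|e^{\mathrm i\theta}-\gamma'|^2$ be the Poisson kernel. It decreases in $|\theta|$. Among functions with values in $[0,1]$ and mean at most $w$, the integral against $P$ is therefore largest for the indicator of $|\theta|\le\varpi w$. Thus
$$\frac1{2\varpi}\int_{-\varpi}^{\varpi}Pu\,d\theta\le\frac1{2\varpi}\int_{-\varpi w}^{\varpi w}P\,d\theta=\frac2\varpi\arctan\Big(\frac{1+\gamma'}{1-\gamma'}\tan\frac{\varpi w}2\Big)=1-\Theta(\gamma',w).\tag{12}$$
Finally, $\log\|f\|$ is subharmonic, so
$$\log\|f(\gamma')\|\le\frac{\log\varepsilon}{2\varpi}\int_{-\varpi}^\varpi P(1-u)\,d\theta\le\Theta(\gamma',w)\log\varepsilon.\qquad∎$$

**Step 1: The true coefficients lie in $\mathcal B$.** Let $\beta=(\beta_0,\dots,\beta_{K-1})$. We have
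$$\bar\tau_k-\sum_{j\le k}\bar M_j\beta_{k-j}=\mathbb P_n\,\tilde Z_t\phi(S_t)Y_{t,k}(\Delta).$$
Let $\Sigma$ be $n$ times the $l$th coordinate of this vector. Lemma 1 splits $\Sigma$ into $k+2$ sums. One has terms $\tilde Z_t\phi_l(S_t)v_{t,k}$. The others, indexed by $0\le j\le k$, have terms $\tilde Z_t\phi_l(S_t)\iota_{t+j,k-j}$.

Order the terms by trajectory and then by $t$. Each sum is then a martingale with $n$ increments, and each increment lies conditionally in an interval of length 2. Hoeffding's lemma and Hölder's inequality give $\mathbb Ee^{u\Sigma}\le\exp\{n(k+2)^2u^2/2\}$ for real $u$.

So this coordinate violates (8) with probability at most $2e^{-(k+1)^2L}$. A union bound over $k$ and $l$ gives $\mathbb P(\beta\notin\mathcal B)\le4de^{-L}=\alpha/2$.

**Step 2: Coverage.** By (3),
$$\eta^\pi=\mathbb E\sum_{t\ge0}\gamma^t\Big\{R_t-\tilde A_t\sum_{k\ge0}\gamma^k\Delta_k(S_t)\Big\}.$$
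Truncating the outer and inner sums at $K$ changes this by at most $3H^2\gamma^K$ and $2H^2\gamma^K$, respectively. The estimator $\widehat\eta(\beta)$ averages $N$ independent variables bounded by $3H^2$. Hoeffding's inequality gives $|\widehat\eta(\beta)-\eta^\pi|\le u_N$, except with probability $2e^{-L}\le\alpha/2$. This proves (a).

**Step 3: Length.** Take $b,b'\in\mathcal B$. Let $f(x)=\sum_{k<K}(b_k-b_k')x^k$, $\bar M(x)=\sum_{j<K}\bar M_jx^j$ and $\Lambda=1/(1-r)$. On $|x|=r$ we have $\|\bar M\|\le\Lambda$ and $\|f\|\le2B\sqrt d\,\Lambda$.

For $k<K$, condition (8) bounds the $k$th coefficient of $\bar Mf$ by $2\sqrt d(k+1)(k+2)\sqrt{2L/n}$. For $k\ge K$, that coefficient has norm at most $2B\sqrt d\,K$. Since $\sum_k(k+1)(k+2)r^k=2\Lambda^3$ and $B\ge2$, on $|x|=r$ we get
$$\|\bar Mf\|\le4\sqrt d\,\Lambda^3\sqrt{2L/n}+2B\sqrt d\,\Lambda Kr^K\le2B\sqrt d\,\Lambda^2\varepsilon.$$

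Apply Lemma 2 to $\bar M(rx)/\Lambda$ and $f(rx)/(2B\sqrt d\,\Lambda)$, with $\gamma'=\gamma/r$. It gives $\|f(\gamma)\|\le2B\sqrt d\,\Lambda\,\varepsilon^{\Theta(\gamma/r,w)}$. Part (b) follows from $|\widehat\eta(b)-\widehat\eta(b')|\le H\|f(\gamma)\|$. ∎

## E Proof of Theorem 5

### E.1 Upper Bounds

Use indicator features, $B=2$ and $\alpha=1/8$. Then $\bar M_0$ is diagonal. Each diagonal entry averages $n$ terms in $[-1/2,1/2]$ whose conditional means are at least $\delta$. By the Azuma–Hoeffding inequality, all these entries are at least $\delta/2$, except with probability $de^{-n\delta^2/2}$. This probability is at most $1/8$ for large $N$ in (a) and (b), and for large $C$ in (c).

Given $r$ and an admissible $\varepsilon$, define $w$ by $\varepsilon^w=\{(1-r)\delta/2\}^d$. If $w<1$, Theorem 4 shows that the midpoint of $\mathcal I$ has error at most
$$u_N+\frac{2\sqrt d\,H}{1-r}\,\varepsilon^{\Theta(\gamma/r,w)}\tag{13}$$
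with probability at least $3/4$.

**Parts (a) and (b).** Fix $r\in(\gamma,1)$. Since $K/\log N\to\infty$, we have $Kr^K=o(n^{-1/2})$ and $u_N=O(N^{-1/2})$. We may therefore take $\varepsilon\asymp n^{-1/2}$.

Bounding the Poisson kernel in (12) by its maximum gives $\Theta(\gamma',w)\ge1-w(1+\gamma')/(1-\gamma')$. If $\delta$ is fixed, then so is $\varepsilon^w$. Hence $\varepsilon^{\Theta(\gamma/r,w)}=O(\varepsilon)$, which gives the upper bound in (a).

In (b) we have $w\to2d\kappa<1$. The second term of (13) is then $(NT)^{-\Theta(\gamma/r,2d\kappa)/2+o(1)}$. Letting $r\uparrow1$ gives the upper bound.

**Part (c).** Take $r=1-1/(2H)$. Since $K\ge4H\log N$, we have $Kr^K\le4He^{-K/(4H)}\le4H/N$. For large $C$ we may thus take $\varepsilon=N^{-1/4}$, and then
$$w=\frac{4d\log(4H/\delta)}{\log N}\le\frac12.$$
We use the bounds $(r-\gamma)/(r+\gamma)\ge1/(4H)$, $\cot(\varpi w/2)\ge1/(2w)$ and $(2/\varpi)\arctan u\ge\min(1,u)/2$. They give
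$$\Theta(\gamma/r,w)\log\frac1\varepsilon\ge\frac18\min\Big\{\log N,\ \frac{(\log N)^2}{32dH\log(4H/\delta)}\Big\}.$$
When $\log N\ge C\sqrt H\log H$, the right-hand side exceeds any prescribed multiple of $\log H$, provided $C$ is large. Also $u_N\le3H^2\sqrt{2L/N}+5H^2N^{-4}$. Hence (13) is at most $1/H$ for large $C$.

### E.2 A Two-Point Construction

We use two elementary facts.

(F1) Suppose two environments in $\mathcal P_{d,\delta}$ have values $\pm\eta$, and the Kullback–Leibler (KL) divergence between their data laws is below $1/2$. Then $\mathfrak R\ge|\eta|$. Indeed, Pinsker's inequality puts the total variation distance below $1/2$. Two disjoint events therefore cannot have probability at least $3/4$ under the respective laws.

(F2) The KL divergence between two $\pm1$-valued variables with means $a,b\in[-1/4,1/4]$ is at most their $\chi^2$ divergence, which is at most $\frac{16}{15}(a-b)^2$.

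For a power series $m(x)=\sum_km_kx^k$, let $\|m\|_1$ and $\|m\|_2$ be the norms of its coefficient sequence.

**Lemma 3.** *Let $m$ and $g$ be real power series with $\|m\|_1\le1$, $\|g\|_1\le1$, $m_0\ge32d^2\delta$ and $NT\|gm^d\|_2^2\le1$. Then*
$$\mathfrak R\ge\frac{H\gamma^{d-1}|g(\gamma)|}{32d^2}.$$

*Proof.* **Step 1: Construction.** Let $\mathsf M(x)=\sum_j\mathsf M_jx^j$ be the $d\times d$ matrix with $m(x)$ on the diagonal, $-x$ on the superdiagonal and zeros elsewhere. Let $f(x)$ be the vector with entries
$$f(x,s)=\sum_kf_k(s)x^k=g(x)\,m(x)^{s-1}x^{d-s},\qquad s=1,\dots,d.$$
Then $\mathsf Mf=(0,\dots,0,gm^d)^\top$ and $\sum_{k,s}|f_k(s)|\le d$.

At each time, draw $S_t$ uniformly from $\{1,\dots,d\}$, draw $U_t$ uniformly from $[0,1]$, and let $Z_t$ be a fair coin. These draws are independent of each other and of the past. Put $\xi_t=2Z_t-1$.

Let $p^0(s)=1/2$ for $s\ge2$. The value $p^0(1)\in\{1/4,3/4\}$ is chosen in Step 3. The behavior policy is
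$$A_t=1\{U_t\le p_t\},\qquad p_t=p^0(S_t)+\chi_t,\qquad \chi_t=\frac1{16}\Big\{\frac{m_0\xi_t}d+\sum_{u<t}\xi_u\mathsf M_{t-u}(S_u,S_t)\Big\}.$$
Here $|\chi_t|\le1/8$, so $p_t\in(0,1)$. Define
$$\begin{aligned}
C_t&=\frac1{16}\sum_{u<v\le t}\xi_u\Big\{\mathsf M_{v-u}(S_u,S_v)f_{t-v}(S_v)-\frac1d\sum_s\mathsf M_{v-u}(S_u,s)f_{t-v}(s)\Big\},\\
I_t&=\frac1{16d}\sum_{u\le t}\xi_u\,1\{S_u=d\}\,(gm^d)_{t-u}.
\end{aligned}$$
Using $\mathsf M_0=m_0I$ and the formula for $\mathsf Mf$, we obtain
$$\sum_{v\le t}f_{t-v}(S_v)\chi_v=C_t+I_t.\tag{14}$$
In particular $|C_t|\le d/8+1/16\le d/4$.

For $\sigma=\pm1$, let $R_t\in\{-1,1\}$ have conditional mean
$$\frac\sigma{8d}\Big[\sum_{v\le t}f_{t-v}(S_v)\{A_v-p^0(S_v)+2U_v-1\}-C_t\Big]\tag{15}$$
given $(X_t,Z_t,A_t)$. The expression in braces is at most $7/4$ in absolute value. So (15) lies in $[-1/4,1/4]$ for every history.

**Step 2: Both environments lie in $\mathcal P_{d,\delta}$.** Assumption 1(a) holds by construction. Now fix $X_t$, $Z_t=z$ and $A_t=a$, and follow $\pi$. Later states and actions do not depend on $(z,a)$.

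The value $z$ enters the mean of $R_{t+k}$ only through the terms of $C_{t+k}$ with $u=t$. These terms have mean zero, because $S_v$ is a fresh uniform draw for $v>t$. The action $a$ enters only through $\sigma f_k(S_t)a/(8d)$. Hence Assumption 1(b)–(c) holds, with $\Delta_k=\sigma f_k/(8d)$.

Finally, the mean of $\tilde Z_tA_t1\{S_t=s\}$ given the past is $m_0/(32d^2)\ge\delta$.

**Step 3: The values.** Under $\pi$, the terms in (15) that involve $C_t$ or $2U_v-1$ have mean zero. Therefore
$$\eta^\pi=\frac{\sigma H}{8d^2}\sum_sf(\gamma,s)\{\pi(s)-p^0(s)\}.$$
The two choices of $p^0(1)$ give sums that differ by $|f(\gamma,1)|/2=\gamma^{d-1}|g(\gamma)|/2$. For one of them, $|\eta^\pi|\ge H\gamma^{d-1}|g(\gamma)|/(32d^2)$.

**Step 4: The data laws are close.** Under the behavior policy, let $\zeta_v=A_v-p_v+2U_v-1$. Condition on all states, instruments and actions. The $\zeta_v$ are then independent. If $A_v=1$, then $\zeta_v$ is uniform on $[-p_v,p_v]$. If $A_v=0$, it is uniform on $[p_v-1,1-p_v]$. By this symmetry, the law of $(S_v,Z_v,A_v,\sigma\zeta_v)_{v<T}$ does not depend on $\sigma$.

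Given these variables, the rewards are independent. By (14) and (15), their means are
$$\frac1{8d}\Big[\sum_{v\le t}f_{t-v}(S_v)\,(\sigma\zeta_v)+\sigma I_t\Big].$$
The means in the two environments differ by $I_t/(4d)$. Since the signs $\xi_u$ are independent of each other and of the states, $\mathbb EI_t^2\le\|gm^d\|_2^2/256$.

By (F2) and the data processing inequality, the KL divergence between the observed data laws is at most $NT\|gm^d\|_2^2/3840<1/2$. Now apply (F1). ∎

### E.3 Lower Bounds

**The term $N^{-1/2}$ in (a) and (b).** Let the states be independent and uniform, and let $A_t=Z_t$. Let $R_t=W$ for all $t$, where $W$ is a hidden sign with mean $\pm1/(4\sqrt N)$. Both environments lie in $\mathcal P_{d,\delta}$. By (F2), the KL divergence is at most $4/15$. Then (F1) gives $\mathfrak R\ge H/(4\sqrt N)$.

**Part (b) with $\kappa<1/(2d)$.** Fix $w\in(0,2d\kappa)$ and $r\in(0,1)$, and let $\varepsilon=(NT)^{-1/2}$. Define
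$$\Phi(x)=\frac1{2\varpi}\int_{-\varpi w}^{\varpi w}\frac{e^{\mathrm i\theta}+x}{e^{\mathrm i\theta}-x}\,d\theta .$$
This function is analytic on the unit disc and has real Taylor coefficients. Its real part is the Poisson integral of an indicator, so it lies in $[0,1]$. Also $\Phi(0)=w$, and (12) gives $\Phi(r\gamma)=1-\Theta(r\gamma,w)$. Take
$$m(x)=(1-r)\,\varepsilon^{\Phi(rx)/d},\qquad g(x)=(1-r)\,\varepsilon^{1-\Phi(rx)}.$$

We check the conditions of Lemma 3. The functions $\varepsilon^{\Phi/d}$ and $\varepsilon^{1-\Phi}$ are bounded by 1 on the disc, so their Taylor coefficients are bounded by 1. Hence $\|m\|_1\le1$ and $\|g\|_1\le1$. The product $gm^d$ is the constant $(1-r)^{d+1}\varepsilon$. Finally, $m_0=(1-r)(NT)^{-w/(2d)}\ge32d^2\delta$ for large $N$.

Lemma 3 bounds $\mathfrak R$ below by a constant multiple of $(NT)^{-\Theta(r\gamma,w)/2}$. Letting $r\uparrow1$ and $w\uparrow2d\kappa$ gives the claim.

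**Part (b) with $\kappa\ge1/(2d)$.** Take the constants $m=32d^2\delta$ and $g=(32d^2)^{-d}$. Then $NT\|gm^d\|_2^2=NT\delta^{2d}\le1$, and Lemma 3 bounds $\mathfrak R$ away from zero.

**Part (c).** Let $J=\lfloor\sqrt H\rfloor$ and $y=(1+x)/(1-x)$, so that $\operatorname{Re}y>0$ on the unit disc. Take
$$m(x)=\frac{(1-x)^2}9\Big(1+\frac yJ\Big)^{-J},\qquad g(x)=\Big(1+\frac Jy\Big)^{-J}=\Big\{\frac{1+x}{J+1-(J-1)x}\Big\}^J.$$
We again check the conditions of Lemma 3.

1. The coefficients of $g$ are nonnegative and sum to 1.
2. Since $y'=2/(1-x)^2$ and $|1+y/J|\ge1$, we have $|m'|\le2/3$ on the disc. The Cauchy–Schwarz inequality and Parseval's identity give $\|m\|_1\le\frac19+\frac{\varpi}{\sqrt6}\cdot\frac23<1$.
3. We have $m_0\ge1/(9e)>1/25\ge32d^2\delta$.
4. On the disc, $|(1+y/J)(1+J/y)|=|2+y/J+J/y|\ge2$. Hence $|gm^d|\le|gm|\le2^{-J}$, and $NT\|gm^d\|_2^2\le NT\,4^{-J}\le1$.

Finally, $g(\gamma)\ge\exp\{-J^2(1-\gamma)\}\ge1/e$, and $\gamma\ge1/2$ because $H\ge2$. Lemma 3 gives $\mathfrak R\ge2^{1-d}H/(32ed^2)$. This completes the proof of Theorem 5. ∎
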